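# Matrix Completion with Arbitrary Hypergraphs: Optimal Recovery in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact completion of a clustered rating matrix from sampled entries and a social hypergraph of arbitrary structure. We show that a sufficiently large *constant* number of ratings per user closes the gap between efficient and unrestricted estimators. Once each item receives the usual logarithmic number of ratings, a polynomial-time algorithm attains the optimal success probability up to $o(1)$. Hyperedges have bounded size and constant contrast, but no assumption is made on degrees, expansion or homogeneity. The result follows from a general theorem: given independent hints with a small constant error rate, the posterior distribution of uniformly random labels can be sampled in polynomial time on every such hypergraph. That theorem also gives near-optimal decoding, at constant noise, of every linear code with parity checks of bounded weight. Finally, we show that only local errors obstruct exact recovery, and we derive an explicit sharp threshold for inhomogeneous networks.

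## 1 Introduction

Social relations help a recommender system to predict missing ratings. Ahn et al. [2] quantified this benefit for a social graph drawn from a stochastic block model. Ma, Zhang and Wang [1] added group relations, modeled by hyperedges. They found the sharp threshold on the sample probability and an efficient algorithm that attains it.

In these models, all groups of a given size have the same opportunity to interact. Actual networks contain hubs, tightly knit circles and heavily overlapping groups. Correcting one user at a time can then fail, because several labels may have to change together. There is also a computational obstacle: observations on an arbitrary hypergraph can encode a one-way function [23]. This leads to the following question.

> *Can an efficient algorithm extract all the information in an arbitrary social hypergraph?*

We show that it can, once each user supplies a constant number of ratings.

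**Main Contributions.** There are three.

First, we prove a sampling theorem for general hypergraph observations (Theorem 1). If each label comes with a sufficiently reliable independent hint, the posterior can be sampled in polynomial time. The required reliability does not depend on the size or structure of the hypergraph. The theorem holds whether or not exact recovery is possible.

Second, we give a matrix completion algorithm, MCW (Matrix Completion with Worms). It matches, up to $o(1)$, the success probability of the best estimator that has unlimited time and is told the rating vector of each cluster (Theorem 2). The comparison requires no extra signal from the network, so it also holds inside the critical window for recovering the clusters.

Third, we characterize the optimal error probability through local changes of the labels (Theorem 3). When no pair of users shares much information, this gives an explicit threshold that extends the formula of [1] (Theorem 4).

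**Related Works.** Sharp thresholds are known for matrix completion with several kinds of block-model side information [1–4], and for general hypergraph block models [5, 6]. Pairwise observations on general graphs are studied in [7, 8]. The efficient guarantee in [7] depends on the spectral gap, and the results in [8] are information-theoretic. Our observation model is a graphical channel in the sense of [9].

The closest results on hints concern random instances or approximate solutions. Bogdanov and Qiao [10] invert Goldreich's function on a sufficiently dense random hypergraph, starting from an assignment correlated with the input. Ghoshal et al. [11] use noisy advice to approximate constraint satisfaction problems. For codes with bounded check weight, Dumer et al. [12] bound decoding thresholds by counting irreducible clusters. Strong random fields are known to permit sampling of Ising models on bounded-degree graphs [13, 14], with a field strength that depends on the degree. Our theorem has no such dependence, and it permits higher-order interactions and hard constraints.

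The proof combines several established ideas:

- auxiliary bonds [16] and cluster exchanges between two replicas [17, 18];
- canonical paths [19] and worm algorithms [22];
- annealing under a weak Poincaré inequality [14, 15];
- Razborov's encoding proof [21] of Håstad's switching lemma [20].

The new step is a decomposition of the disagreement between two posterior samples into exchangeable blocks. A switching argument shows that these blocks are small regardless of the degrees.

**Notations.** Write $[n]=\{1,\dots,n\}$. The vector $y[A\leftarrow b]$ is $y$ with its coordinates in $A$ replaced by those of $b$. The Bhattacharyya coefficient of two distributions is $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. All alphabets are finite, and logarithms are natural.

## 2 Problem Statement

**Model.** There are $n$ users and $m$ items. The labels $x_1,\dots,x_n$ are independent and uniform in $[K]$, where $K\ge2$. Cluster $k$ has an unknown nominal rating vector $v_k\in\{\pm1\}^m$. These vectors are arbitrary, except that any two differ in at least $\gamma m$ positions. Row $i$ of the rating matrix $R$ is $v_{x_i}$.

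**Observations.** Given the labels, the following observations are all independent.

1) Each entry of $R$ is revealed with probability $p$ and, if revealed, flipped with probability $\theta\in(0,1/2)$. The resulting matrix is $U$. Put $I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2$.

2) The *network* is a fixed list of $N\ge1$ hyperedges, each containing at most $d$ users. Repetitions are allowed. We identify a hyperedge with its position in the list. Hyperedge $e$ yields $Y_e\sim Q_e(\cdot\mid x_e)$, where $Q_e$ is a known channel.

We say that $e$ *separates* labelings $y,y'$ if $Q_e(\cdot\mid y_e)\ne Q_e(\cdot\mid y'_e)$. Otherwise we write $y\equiv_e y'$. The *activity* of $e$ is
$$\lambda_e=\min\Big\{1,\ \sum_o\big(\max_aQ_e(o\mid a)-\min_aQ_e(o\mid a)\big)\Big\}.$$
Hyperedges of activity zero are discarded.

**Definition 1.** For $\kappa\ge1$, the network is *$\kappa$-regular* if, whenever $Q_e(\cdot\mid a)\ne Q_e(\cdot\mid b)$,
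$$\mathrm{BC}\big(Q_e(\cdot\mid a),Q_e(\cdot\mid b)\big)\le1-\lambda_e/\kappa .$$

**Remark 1.** Regularity concerns individual channels and places no restriction on the hypergraph. Noiseless observations of arbitrary functions have $\kappa=1$. Any fixed finite family of channels is regular, even with arbitrary hyperedge-dependent erasure probabilities.

Another example is the *inhomogeneous hypergraph block model*. Here $e$ appears with probability $\alpha_e$ if its users share a label, and with probability $\beta_e$ otherwise. If $|\alpha_e-\beta_e|\ge c\max(\alpha_e,\beta_e)$, then $1-\mathrm{BC}\ge\frac12(\sqrt{\alpha_e}-\sqrt{\beta_e})^2\ge c\lambda_e/16$, so $\kappa=16/c$ suffices.

**Definition 2.** In the *model with $\eta$-hints*, $U$ is replaced by conditionally independent observations $H_i\sim P_i(\cdot\mid x_i)$. The channels $P_i$ are known, and $\mathrm{BC}(P_i(\cdot\mid a),P_i(\cdot\mid b))\le\eta$ for all $a\ne b$. The posterior is
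$$\pi(z)\propto\prod_iP_i(H_i\mid z_i)\prod_e\psi_e(z),\qquad \psi_e(z)=Q_e(Y_e\mid z_e).$$
The optimal probability of recovering $x$ exactly is $P^*=\mathbb E\max_z\pi(z)$.

If the nominal vectors are known, the rows of $U$ are $\eta$-hints with $\eta=e^{-\gamma mpI_\theta}$.

**Objectives.** We want to sample from $\pi$, and to recover $R$ with probability close to $P^*$, in polynomial time. The parameters $d,K,\kappa,\gamma,\theta$ are constants. Arithmetic operations and biased coin flips have unit cost. Throughout,
$$\Gamma=12\kappa dK^2 .$$

## 3 MCW: An Efficient Matrix Completion Algorithm

The main component of MCW is a Markov chain that assembles a joint change of several labels and then makes that change in one step.

**Worms.** Fix $a\in[K]^n$. Consider a tuple
$$\omega=(T_0\subset\dots\subset T_h=T;\ e_1,\dots,e_h;\ b),$$
where $h\ge0$, the set $T_0$ consists of one user called the *root*, and $b\in[K]^T$ differs from $a$ everywhere on $T$.

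The *cube* of $\omega$ consists of all $y$ with $y_i\in\{a_i,b_i\}$ on $T$ and $y=a$ elsewhere. For $A\subseteq T$, a hyperedge is *$A$-sensitive at $y$* if it separates $y[A\leftarrow a]$ and $y[A\leftarrow b]$. It is *$A$-sensitive* if this holds at some point of the cube. The *skipped* hyperedges are
$$\mathrm{Sk}(\omega)=\bigcup_{j=1}^h\big\{e<e_j:\ e\notin\{e_1,\dots,e_{j-1}\},\ e\text{ is }T_{j-1}\text{-sensitive}\big\}.$$

**Definition 3.** The tuple $\omega$ is a *worm at $a$*, of size $|T|$, if for every $j\in[h]$:

- $T_j=T_{j-1}\cup(e_j\cap T)\ne T_{j-1}$;
- $e_j$ is $T_{j-1}$-sensitive;
- $e_j\notin\mathrm{Sk}(\omega)$.

Given an integer $L$, the worm is *short* if $|T|\le L$ and $\sum_{e\in\mathrm{Sk}(\omega)}\lambda_e\le2\kappa L$.

The first condition makes the $e_j$ distinct and gives $e_j\cap T\subseteq T_j$. Truncating a worm shrinks its cube and its skipped set, and keeps each remaining $e_j$ sensitive. Hence prefixes of short worms are short worms.

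The *reversal* $\bar\omega$ is the worm at $a[T\leftarrow b]$ obtained by replacing $b$ with $a_T$. It has the same cube and skipped set as $\omega$. We also allow an empty worm $\varnothing$, which is the truncation of any worm with $h=0$.

**The Markov Chain.** Let $\psi_e^-$ and $\psi_e^+$ be the minimum and maximum of $\psi_e$. Define
$$q_e=1-(1-\lambda_e)\Big(\frac{\psi_e^-}{\psi_e^+}\Big)^2,\qquad \mu(a,\omega)=\pi(a)\prod_{j=1}^hq_{e_j},\qquad\mu(a,\varnothing)=\pi(a).$$
The states are the pairs $(a,\omega)$ with $\pi(a)>0$ and $\omega$ empty or short. Two states are adjacent if one is a one-step truncation of the other, or if they are $(a,\omega)$ and $(a[T\leftarrow b],\bar\omega)$. Each state has at most $\Delta=nK+NK^d+2$ neighbors.

From a state $s$, the chain proposes each neighbor $s'$ with probability $1/(2\Delta)$ and accepts with probability $\min\{1,\mu(s')/\mu(s)\}$. Otherwise it stays at $s$. An *excursion* starts with an empty worm and ends at the next time the worm is empty.

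**Algorithm Description.** MCW has three stages. The first two follow the pattern of [1, 2], but use only the ratings.

*Stage 1 (Rough clustering).* Split the items into two halves by fair coin flips. For each half, replace missing entries of $U$ by zero and divide by $p(1-2\theta)$. Project the result, in Frobenius norm, onto the max-norm ball [25]
$$\mathcal M=\{(\langle f_i,g_j\rangle)_{ij}:\ \|f_i\|\le1,\ \|g_j\|\le\sqrt K\},$$
where the vectors may have any dimension. Choose $K$ rows of the projection as centers so as to minimize the $K$-means cost, and assign each user to the nearest center. Align the two clusterings by maximum overlap.

*Stage 2 (Rating vectors).* Estimate the nominal ratings in each half by majority vote, using the clustering obtained from the other half. Then treat the rows of $U$ as hints.

*Stage 3 (Posterior sampling).* Let $\pi_t$ be the posterior given the hints and $Y_1,\dots,Y_t$. The following procedure is the *sampler*.

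1. Draw $z$ from the product distribution $\pi_0$.
2. For $t=1,\dots,N$, make up to $J$ trials. In each trial, accept $z$ with probability $\psi_t(z)/\psi_t^+$. On acceptance, proceed to the next $t$. On rejection, update $z$ by $\tau$ excursions of the chain for $\pi_{t-1}$.
3. Output $z$.

For accuracy $\varepsilon\in(0,1)$, the parameters are
$$J=\Big\lceil\frac{3NK^d}{\varepsilon}\Big\rceil,\quad\delta=\frac{\varepsilon}{3NJ},\quad L=\Big\lceil\log\frac{2n^2}{\delta^2}\Big\rceil,\quad\tau=\Big\lceil\frac{12nL\Delta}{\delta^2}\Big\rceil,\quad\bar Z=1+nLe^{2L}\Gamma^L .$$
The sampler stops with an arbitrary output if a round $t$ exhausts its trials or uses more than $3NJ\tau\bar Z/\varepsilon$ steps of the chain.

MCW runs the sampler $n$ times with accuracy $n^{-2}$. It keeps the first output of largest posterior weight and returns the corresponding rating matrix.

**Computational Complexity.** Stages 1 and 2 need two semidefinite programs and a search over $n^K$ choices of centers. Sensitivity of a hyperedge is tested on at most $2^d$ patterns, so one step of the chain takes polynomial time. Since $L=O(\log(nN/\varepsilon))$, the number of steps is polynomial in $n$, $N$ and $1/\varepsilon$.

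## 4 Theoretical Guarantees of MCW

**Theorem 1.** *Consider any $\kappa$-regular network with $\eta$-hints, where*
$$\eta\le\frac1{3\Gamma}=\frac1{36\kappa dK^2}.$$
*For every $\varepsilon\in(0,1)$, the sampler runs in time polynomial in $n$, $N$ and $1/\varepsilon$. The conditional law $\hat\pi$ of its output, given the observations, satisfies*
$$\mathbb E\,\|\hat\pi-\pi\|_{\mathrm{TV}}\le\varepsilon .$$
*Consequently, $x$ can be recovered exactly in polynomial time with probability at least $P^*-\varepsilon$.*

*Proof:* See Appendix B. □

**Corollary 1.** *Let $\sigma\le(288d)^{-2}$.*

*(a) Every binary linear code given by parity checks of weight at most $d$ has a polynomial-time decoder for the binary symmetric channel with crossover probability $\sigma$, whose block error probability is within $\varepsilon$ of the maximum-likelihood one.*

*(b) Every function on $\{0,1\}^n$ whose output bits each depend on at most $d$ input bits can be inverted in polynomial time with probability at least $1-\varepsilon$, given its value at a uniform input and a copy of that input with each bit flipped independently with probability $\sigma$.*

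*Proof:* Apply Theorem 1 with $K=2$, $\kappa=1$ and $\eta=2\sqrt\sigma$. For (b), every posterior sample is a preimage. For (a), add a uniform vector $s$ to the received word. This gives hints for the transmitted codeword plus $s$, which is a uniform vector with the same syndrome as $s$. Its posterior is the translate by $s$ of the posterior of a uniform codeword. □

Neither part restricts how often a bit is used. We now return to matrix completion, where $P^*$ is the optimal success probability when the nominal vectors are known.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C$ with the following property. Consider any sequence of $\kappa$-regular networks whose channels are invariant under renaming the clusters. If $n,m\to\infty$ and*
$$p\ge\max\Big\{\frac Cm,\ \frac{(1+\epsilon)K\log m}{I_\theta\,n}\Big\},\tag{1}$$
*then MCW outputs $R$ with probability at least $P^*-o(1)$.*

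*Proof:* See Appendix C. □

The second term in (1) is the term for recovering the nominal vectors in the threshold of [1]. It does not involve the network. The first term asks for only $C$ ratings per user on average.

**Remark 2.** Some hint is needed in Theorem 1. A sampler without hints would invert every function of bounded locality, and such functions can be one-way under standard assumptions [23]. The theorem does not cover adversarial labels, unknown channels, or channels whose contrast vanishes while $\eta$ stays constant. The constants have not been optimized.

## 5 Information-theoretic Bounds and the Sharp Threshold

It remains to describe $P^*$. Define
$$\Lambda_\ell=\sum_{z:\ 1\le\mathrm{dist}(z,x)\le\ell}\frac{\pi(z)}{\pi(x)},$$
where $\mathrm{dist}$ is the Hamming distance. Each term is a likelihood ratio involving only observations on the changed users.

**Theorem 3.** *Under the assumptions of Theorem 1, for every integer $\ell\ge1$,*
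$$\tfrac14\,\mathbb E\min\{1,\Lambda_\ell\}\ \le\ 1-P^*\ \le\ \mathbb E\min\{1,\Lambda_\ell\}+n(\Gamma\eta)^\ell .$$

*Proof:* See Appendix D. □

With $\Omega(\log n)$ ratings per user, a constant $\ell$ makes the last term vanish. The labels can then be recovered exactly if and only if $\Lambda_\ell\to0$ in probability. This extends the local-to-global principle for block models [24] to arbitrary regular networks.

For an explicit formula, consider the inhomogeneous hypergraph block model with $2\le|e|\le d$. Define
$$I_e=(\sqrt{\alpha_e}-\sqrt{\beta_e})^2,\qquad D_i=\sum_{e\ni i}K^{1-|e|}I_e,\qquad\Phi=\log\sum_{i=1}^ne^{-D_i}.$$

**Theorem 4.** *Assume that the ratios $\alpha_e/\beta_e$ are bounded away from $0$, $1$ and $\infty$, and that $\max_{i\ne j}\sum_{e\ni i,j}I_e\to0$. Assume also that $m/\log n\to\infty$ and that the minimum distance between nominal vectors is $\gamma m$. Fix $\epsilon>0$.*

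*(a) If $\gamma mpI_\theta\ge\max\{\Phi,0\}+\epsilon\log n$ and $npI_\theta\ge(1+\epsilon)K\log m$, then MCW outputs $R$ with probability tending to one.*

*(b) If $\gamma mpI_\theta\le\Phi-\epsilon\log n$, then every estimator fails with probability tending to one.*

*Proof:* See Appendix D. □

**The gain of social hypergraphs.** Without a network, $\Phi=\log n$. The network therefore lowers the user term of the threshold by $(\log n-\Phi)/(\gamma mI_\theta)$. If all $D_i$ equal $D$, then $\Phi=\log n-D$, as in [1]. In general the gain is governed by $-\log(n^{-1}\sum_ie^{-D_i})$, a soft minimum of the $D_i$. Adding hyperedges among users who are already well connected has little effect on it.

## Appendix

**Outline.** Appendix A constructs the block decomposition and states four lemmas. Appendices B–D prove the theorems. Appendix E proves the lemmas.

## A Preliminaries

**An Elementary Bound.** Regard $q_e$ and $\psi_e^\pm$ as functions of the output $o$ of $e$. We have $q_e\le\lambda_e+2(1-\psi_e^-/\psi_e^+)$. The numbers $\sqrt{Q_e(o\mid a)Q_e(o\mid b)}$ are at most $\psi_e^+(o)$ and sum to at most one. Hence, for all patterns $a,b$, including $a=b$,
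$$\sum_o\sqrt{Q_e(o\mid a)Q_e(o\mid b)}\;q_e(o)\le3\lambda_e .\tag{2}$$

**Lemma 1 (Counting worms).** *For every $s\ge1$,*
$$K^{-n}\sum_{a\in[K]^n}\ \sum_{\substack{\omega\text{ worm at }a\\|T|=s}}\ \prod_{j=1}^h3\lambda_{e_j}\prod_{e\in\mathrm{Sk}(\omega)}\Big(1-\frac{\lambda_e}{2\kappa}\Big)\le n\Gamma^s .$$

**Two Posterior Samples.** Write $\mathcal Y=(H,Y)$ for the observations, and draw $z\sim\pi$. Given $\mathcal Y$, the truth $x$ and the sample $z$ are independent with law $\pi$.

Set $c_e=(1-\lambda_e)(\psi_e^-)^2$. Independently declare each hyperedge *closed* with probability $c_e/(\psi_e(x)\psi_e(z))$, and *open* otherwise. The probability of being open is at most $q_e$. If $O$ is the open set, the law of $(x,z,O)$ given $\mathcal Y$ is proportional to
$$\prod_iP_i(H_i\mid x_i)P_i(H_i\mid z_i)\ \prod_{e\notin O}c_e\ \prod_{e\in O}\big(\psi_e(x)\psi_e(z)-c_e\big).\tag{3}$$

**Blocks.** We partition $\{i:x_i\ne z_i\}$ into blocks $B_1,\dots,B_r$. Let $V_t$ be the part that remains after removing $B_1,\dots,B_{t-1}$. Let $\mathcal Q_t$ consist of all $y$ with $y_i\in\{x_i,z_i\}$ on $V_t$ and $y=x$ elsewhere. If $V_t\ne\emptyset$, build $B_t$ as follows.

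1. Set $T_0=\{\min V_t\}$.
2. Given $T_{j-1}$, let $e_j$ be the first open hyperedge that meets $V_t\setminus T_{j-1}$ and separates $y[T_{j-1}\leftarrow x]$ from $y[T_{j-1}\leftarrow z]$ for some $y\in\mathcal Q_t$. Set $T_j=T_{j-1}\cup(e_j\cap V_t)$.
3. When there is no such hyperedge, let $B_t$ be the current set.

The *record* of $B_t$ is $(T_0\subset\dots\subset T_h;\ e_1,\dots,e_h;\ z_{B_t})$. To *switch* a block means to replace its $x$-values by its $z$-values, or conversely.

**Lemma 2 (Exchanging blocks).**

*(a) Let $e$ be open and meet some block. Among labelings obtained from $x$ by switching blocks, the $\equiv_e$-class depends only on whether the last block meeting $e$ is switched.*

*(b) Exchanging $x$ and $z$ on any union of blocks preserves the weight (3). It also preserves all sets $T_j$ and hyperedges $e_j$ in the construction.*

**Lemma 3 (Probability of a block).** *Every record is a worm at $x$. For every $a$ and every worm $\omega$ at $a$,*
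$$\mathbb P(\omega\text{ is a record}\mid x=a)\le\eta^{|T|}\prod_{j=1}^h3\lambda_{e_j}\prod_{e\in\mathrm{Sk}(\omega)}\Big(1-\frac{\lambda_e}\kappa\Big).$$

**The Excursion Chain.** Let $G$ be the transition matrix on labelings given by one excursion. It is the worm chain watched on the states with empty worm. It is therefore reversible with respect to $\pi$, with holding probability at least $1/2$.

Let $\mathcal E(f)=\langle f,(I-G)f\rangle_\pi$, and let $Z$ be the total $\mu$-weight of all states. By Kac's formula, an excursion started from $\pi$ has mean length $Z$. Let $\beta(\mathcal Y)$ be the conditional expectation of the number of records that are not short.

**Lemma 4 (Weak Poincaré inequality).** *For every $\mathcal Y$ and every $f$ with values in $[0,1]$,*
$$\mathrm{Var}_\pi f\le6nL\Delta\,\mathcal E(f)+n\beta(\mathcal Y).$$

## B Proof of Theorem 1

### B.1 Blocks are short

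We have $1-\lambda/\kappa\le(1-\lambda/(2\kappa))e^{-\lambda/(2\kappa)}$. By Lemmas 1 and 3, the expected number of blocks of size $s$ is at most $n(\Gamma\eta)^s$. If we count only records whose skipped hyperedges have total activity above $2\kappa L$, this bound gains a factor $e^{-L}$. Since $\Gamma\eta\le1/3$, summing over $s$ gives
$$\mathbb E\,\#\{t:|B_t|>\ell\}\le n(\Gamma\eta)^\ell,\qquad\mathbb E\beta(\mathcal Y)\le ne^{-L}.\tag{4}$$

For a short worm, $\prod_{e\in\mathrm{Sk}(\omega)}(1-\lambda_e/(2\kappa))\ge e^{-2L}$. Whether a tuple is a short worm does not depend on $\mathcal Y$. Since $x$ has conditional law $\pi$, inequality (2) and Lemma 1 give
$$\mathbb EZ=1+\mathbb E\sum_{\omega\text{ short at }x}\ \prod_jq_{e_j}\le1+e^{2L}\sum_{s=1}^Ln\Gamma^s\le\bar Z.\tag{5}$$

Any initial segment of the network is $\kappa$-regular. Thus (4), (5) and Lemma 4 apply to every $\pi_t$.

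### B.2 Analysis of one round

Fix the observations, and suppose that round $t$ starts from exactly $\pi_{t-1}$. In this subsection, $G$, $\beta$ and $Z$ refer to $\pi_{t-1}$. We first ignore the limit on the number of steps.

Let $A=\sum_z\pi_{t-1}(z)\psi_t(z)/\psi_t^+$ and $f=1-\psi_t/\psi_t^+$. The first trial splits $\pi_{t-1}$ into the accepted measure $A\pi_t$ and the rejected measure $f\pi_{t-1}$. After $\tau$ excursions, the rejected measure has density $G^\tau f$, by reversibility.

The spectrum of $G$ lies in $[0,1]$, so $\mathcal E(G^\tau f)\le\max_{u\in[0,1]}(1-u)u^{2\tau}\le1/\tau$. Lemma 4 gives
$$\|G^\tau f-(1-A)\|_{L^1(\pi_{t-1})}\le\xi:=\sqrt{6nL\Delta/\tau+n\beta}.$$
By (4) and Jensen's inequality, $\mathbb E\xi\le\delta$.

Let $\nu_j$ be the sub-probability law of the labeling accepted within $j$ trials. The last display implies
$$\|\nu_j-A\pi_t-(1-A)\nu_{j-1}\|_1\le\xi .$$
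Hence $\|\nu_J-\pi_t\|_1\le J\xi+(1-A)^J$. This also bounds the total variation error of the round, with failure counted as a separate outcome.

Given the earlier observations, $Y_t=o$ has probability $A(o)\psi_t^+(o)$. Since $A(1-A)^J\le1/J$,
$$\mathbb E(1-A)^J\le\frac1J\sum_o\psi_t^+(o)\le\frac{K^d}J .$$

At the start of each excursion, the sub-probability law of the current labeling is dominated by $\pi_{t-1}$. By (5), the expected number of steps in the round is at most $J\tau\bar Z$. Markov's inequality bounds the probability of exceeding the step limit by $\varepsilon/(3N)$. The expected error of the round is therefore at most
$$J\delta+\frac{K^d}J+\frac\varepsilon{3N}\le\frac\varepsilon N .$$

### B.3 Completing the proof

Markov kernels do not increase total variation distance, so the errors of the $N$ rounds add up to at most $\varepsilon$.

For exact recovery, take $M$ independent runs with accuracy $M^{-2}$ and keep an output $\hat x$ of largest posterior weight. Put $u=\max_z\pi(z)$. Exact samples would all miss a given maximizer with probability $(1-u)^M$, and $u(1-u)^M\le1/M$. Hence
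$$\mathbb P(\hat x=x)=\mathbb E\,\pi(\hat x)\ge\mathbb E\big[u-u(1-u)^M\big]-M\cdot M^{-2}\ge P^*-\frac2M .\tag{6}$$
Take $M=\lceil2/\varepsilon\rceil$. □

## C Proof of Theorem 2

With probability $1-o(1)$, every cluster has size $(1+o(1))n/K$, and any two nominal vectors differ in at least $\gamma m/3$ positions of each half. Condition on labels and a split with these properties. Put
$$\zeta=\sqrt{\frac1{mp}+\frac1{np}}.$$
By (1), $\zeta$ is below any prescribed constant once $C$ and $m$ are large.

**Analysis of Stage 1.** Fix a half. Let $R'$ be the corresponding part of $R$, let $U'$ be the rescaled observation matrix, and let $\hat R$ be its projection. We have $\mathbb EU'=R'\in\mathcal M$. The projection inequality and Grothendieck's inequality, whose constant is less than 2, give
$$\|\hat R-R'\|_F^2\le\langle U'-R',\hat R-R'\rangle\le4\sqrt K\max_{s,t}s^{\mathsf T}(U'-R')t,$$
where $s,t$ range over sign vectors. By Bernstein's inequality and a union bound over at most $2^{n+m}$ pairs, with probability $1-o(1)$ the maximum is
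$$O\Big(\sqrt{nm(n+m)/p}+(n+m)/p\Big)=O(\zeta nm).$$

Choosing from each true cluster the row of $\hat R$ nearest to its nominal vector gives $K$-means cost at most $4\|\hat R-R'\|_F^2$. The matrix of assigned centers is therefore within $3\|\hat R-R'\|_F$ of $R'$.

It follows that all but $O(\zeta n)$ users have a center at distance less than $\sqrt{\gamma m/3}$ from their true row. Every true cluster contains such a user, and such users from different clusters have different centers. There are only $K$ centers. Up to renaming, the clustering thus has $O(\zeta n)$ errors.

**Analysis of Stage 2.** This clustering is independent of the ratings in the other half. Apply the Chernoff bound to one majority vote, with parameter $u$ given by $e^u=\sqrt{(1-\theta)/\theta}$. A correctly clustered user contributes the factor $1-pI_\theta$, and any other user contributes at most $1+pe^u$. For small $\zeta$, the vote fails with probability at most
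$$\exp\big(-(1-O(\zeta)-o(1))\,npI_\theta/K\big)\le m^{-1-\epsilon/2}.$$
The two clusterings are also aligned correctly when $\zeta$ is small. By a union bound, all nominal vectors are recovered, up to a common renaming, with probability $1-o(1)$.

**Analysis of Stage 3.** Choose $C$ so that $e^{-\gamma CI_\theta}\le1/(3\Gamma)$. If Stage 3 is given the true vectors, it succeeds with probability at least $P^*-2/n$, by (6). The channels and the sampler are invariant under renaming clusters. We can therefore couple MCW with this ideal run so that MCW succeeds whenever both the ideal run and Stage 2 succeed. □

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Put $u=\max_a\pi(a)$. Since $2u-1\le\sum_a\pi(a)^2\le u$,
$$1-P^*\le\mathbb P(z\ne x)\le2(1-P^*).$$
The lower bound follows from
$$\mathbb P(z\ne x)=\mathbb E[1-\pi(x)]\ge\mathbb E\frac{\Lambda_\ell}{1+\Lambda_\ell}\ge\tfrac12\,\mathbb E\min\{1,\Lambda_\ell\}.$$

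For the upper bound, let $x'$ be $x$ with its first block switched, and set $x'=x$ if $z=x$. By Lemma 2(b), exchanging the first block is a measure-preserving involution. Thus $x'$ has conditional law $\pi$, and
$$\mathbb P\big(x=a,\ 1\le\mathrm{dist}(x',a)\le\ell\mid\mathcal Y\big)\le\min\Big\{\pi(a),\sum_{a':\,1\le\mathrm{dist}(a',a)\le\ell}\pi(a')\Big\}.$$
Sum over $a$ and average over $\mathcal Y$. The remaining case $|B_1|>\ell$ is covered by (4). □

### D.2 Proof of Theorem 4

Put $g=\gamma mpI_\theta$, and let $\rho\to0$ be a positive upper bound on $\sum_{e\ni i,j}I_e$. Both $\alpha_e$ and $\beta_e$ are $\Theta(I_e)=o(1)$. A separating hyperedge therefore satisfies
$$I_e/2\le-\log\mathrm{BC}\le(1+o(1))I_e/2.$$

For deterministic coefficients $w_e=O(I_e)$, consider
$$S_{ik}(w)=\sum_{e\ni i}w_e\,\mathbf 1\{x_j=k\text{ for all }j\in e\setminus\{i\}\}.$$
As a function of the labels, its squared bounded differences sum to $O(\rho D_i)$. By McDiarmid's inequality, a deviation of $\rho^{1/4}(D_i+\log n)$ has probability at most $2\exp(-\Omega(\rho^{-1/2}\log n))$. So with probability $1-o(1)$, uniformly in $i$ and $k$,
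$$S_{ik}(w)=\sum_{e\ni i}K^{1-|e|}w_e+o(D_i+\log n).\tag{7}$$
We use (7) for two choices of $w$, and condition on labels satisfying it.

*Part (a).* Take $\ell=\lceil2/\epsilon\rceil$. Since $\eta\le n^{-\epsilon}$, we have $n(\Gamma\eta)^\ell\to0$.

Let $y$ differ from $x$ on a set $T$ with $|T|\le\ell$. A hyperedge meeting $T$ only at $i$ separates $x$ and $y$ exactly when its other users all have label $x_i$ or all have label $y_i$. Hyperedges meeting $T$ more than once have total $I_e$ of order $O(\rho)$. By (7),
$$\mathbb E\Big[\sqrt{\pi(y)/\pi(x)}\ \Big|\ x\Big]\le\prod_{i\in T}e^{-g-D_i+o(D_i+\log n)}.$$
Treating users with $D_i>2\log n$ separately gives $\sum_ie^{-g-D_i+o(D_i+\log n)}=o(1)$. Now $\min\{1,\Lambda_\ell\}$ is at most the sum of the square roots of its terms, so its expectation tends to zero. Theorem 3 gives $P^*\to1$, and Theorem 2 applies.

*Part (b).* Here $g\le\log n$, so $p=o(1)$. Let $v_k,v_{k'}$ be a closest pair of nominal vectors, and put $W=\{i:x_i=k,\ D_i\le2\log n\}$. The labels are independent and $\sum_ie^{-g-D_i}\ge n^\epsilon$, with each term at most one. Thus, with probability $1-o(1)$,
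$$\sum_{i\in W}e^{-g-D_i}\ge\frac{n^\epsilon}{2K}.$$

For $i\in W$, let $X_i$ be the log-likelihood ratio for changing $x_i$ to $k'$. Tilt the law of the observations by $e^{X_i/2}$. The normalizing constant is $e^{-g-D_i+o(\log n)}$, and the tilted variance of $X_i$ is $O(\log n)$.

The ratings contribute zero to the tilted mean. A hyperedge contributes some $w_e=O(I_e)$ if its other users all have label $k$, and $-w_e$ if they all have label $k'$. By (7), the tilted mean is $o(\log n)$. Chebyshev's inequality gives a common $s=o(\log n)$ such that $|X_i|\le s$ has tilted probability at least $1/2$. Undoing the tilt,
$$\mathbb P(X_i\ge-s\mid x)\ge e^{-g-D_i-o(\log n)}.$$

Let $F=\sum_{i\in W}\mathbf 1\{X_i\ge-s\}$, so that $\mathbb E[F\mid x]\ge n^{\epsilon-o(1)}$. Each independent observation affects at most $d$ summands. Each nonconstant component of the Hoeffding decomposition of $F$ therefore receives at most $d$ contributions. By Cauchy–Schwarz, $\mathrm{Var}(F\mid x)\le d\,\mathbb E[F\mid x]$.

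It follows that $\Lambda_1\ge Fe^{-s}\to\infty$ in probability. Finally,
$$(P^*)^2\le\mathbb E\sum_a\pi(a)^2=\mathbb E\,\pi(x)\le\mathbb E\frac1{1+\Lambda_1}\to0.\qquad\square$$

## E Proof of Lemmas

**Proof of Lemma 1.** Mark each hyperedge independently with probability $\lambda_e/(2\kappa)$. For a worm $\omega$ at $a$, let $E_{a,\omega}$ be the event that all $e_j$ are marked and no skipped hyperedge is marked. These hyperedges are all distinct, and $h<s$. The summand in the lemma is therefore at most $(6\kappa)^s\,\mathbb P(E_{a,\omega})$.

We assign a code to each pair $(a,\omega)$. For each $j$, choose a point of the cube at which $e_j$ is $T_{j-1}$-sensitive. Define $y$ to agree with that point on $T_j\setminus T_{j-1}$, and with $a$ on $T_0$ and outside $T$. Since $e_j\cap T\subseteq T_j$, every $e_j$ is $T_{j-1}$-sensitive at this single point $y$.

List the users of $T$ in order of entry. The code consists of:

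- the point $y$ and the root;
- the pair $(a_i,b_i)$ for each listed user;
- for each user other than the root, its position in the hyperedge through which it enters, and a bit indicating whether it is the last user of that step.

There are at most $K^n\,n\,(2dK^2)^s$ codes.

On $E_{a,\omega}$, the code and the marks determine $(a,\omega)$ as follows. Suppose that $T_{j-1}$, the values of $a$ and $b$ on it, and $e_1,\dots,e_{j-1}$ are known. We can then test any hyperedge for $T_{j-1}$-sensitivity at $y$. The first marked, unused hyperedge that passes is $e_j$, because any earlier unused one that passes is skipped and hence unmarked. The code now gives $T_j$ and the new values of $a$ and $b$. At the end, $a=y$ outside $T$.

Distinct pairs with the same code thus have disjoint events. The sum in the lemma is at most $K^{-n}(6\kappa)^sK^nn(2dK^2)^s=n\Gamma^s$. □

**Proof of Lemma 2.** We first prove the following claim.

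(∗) *If $e$ is open and meets $V_t$, and $y\in\mathcal Q_t$, then switching any of $B_1,\dots,B_{t-1}$ in $y$ does not change its $\equiv_e$-class.*

Undo the switches in increasing order. When the switch of $B_u$ is undone, all earlier blocks carry their $x$-values, so the labeling lies in $\mathcal Q_u$. The hyperedge $e$ is open and meets $V_u\setminus B_u$. By the stopping rule for $B_u$, this step does not change the class. This proves (∗).

Part (a) follows by applying (∗) with $B_t$ the last block meeting $e$.

For (b), let $(x',z')$ be the exchanged pair. By (a), each open hyperedge sees the same unordered pair of classes in $(x',z')$ as in $(x,z)$. The other factors of (3) are also unchanged.

Now run the construction on both pairs, and suppose that the runs agree up to the set $T_{j-1}$ in block $t$. The two versions of $\mathcal Q_t$ differ only by switches of earlier blocks. By (∗), these switches are invisible to every open hyperedge meeting $V_t$. On $T_{j-1}\subseteq B_t$, the pair $(x',z')$ equals either $(x,z)$ or $(z,x)$. Both runs therefore choose the same $e_j$, or both stop. □

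**Proof of Lemma 3.** Consider the record of a block $T=B_t$. Its cube is contained in $\mathcal Q_t$, and $e_j\cap V_t\subseteq T_j$. This gives the first two conditions of Definition 3.

Suppose that $e$ is skipped at step $j$. If $e$ meets $T\setminus T_{j-1}$, it is closed, since otherwise it would have been chosen before $e_j$. If it does not meet $T\setminus T_{j-1}$, it separates $x$ and $x[T\leftarrow z]$. In both cases $e\notin\{e_j,\dots,e_h\}$, because these hyperedges are open and meet $T\setminus T_{j-1}$. The record is therefore a worm, and
$$\text{every skipped hyperedge is closed or separates }x\text{ and }x[T\leftarrow z].\tag{8}$$

Now fix a worm $\omega$ at $a$. Condition on $x=a$, on $\mathcal Y$, and on $z$ outside $T$. Define
$$a^1=a[T\leftarrow b],\qquad z^0=z[T\leftarrow a],\qquad z^1=z[T\leftarrow b],\qquad r_e=\sqrt{\psi_e(a^1)/\psi_e(a)}.$$
Call $e$ *consistent* if
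$$(z^0\equiv_ea\ \text{ and }\ z^1\equiv_ea^1)\quad\text{or}\quad(z^0\equiv_ez^1\ \text{ and }\ a\equiv_ea^1).$$
If $\omega$ is a record, every open hyperedge is consistent by Lemma 2(a). The first alternative holds when $T$ is the last block meeting $e$, and the second holds otherwise.

Let $F_0$ consist of the skipped hyperedges that do not separate $a$ and $a^1$. Let $F$ be the union of $F_0$ and the inconsistent hyperedges. By (8), $\omega$ can be a record only if $z=z^1$, all of $F$ is closed, and all $e_j$ are open.

We may assume that $\pi(z^1)>0$, that no $e_j$ lies in $F$, and that $\psi_e^->0$ on $F$. Otherwise the event has probability zero. Under these assumptions, $\psi_e(z^0)>0$ for every $e$. The hint factors of $z^0$ are those of $a$ on $T$ and those of $z^1$ elsewhere, so $\pi(z^0)>0$. The conditional probability of $z=z^1$ is at most
$$\min\Big\{1,\frac{\pi(z^1)}{\pi(z^0)}\Big\}\le\prod_{i\in T}\sqrt{\frac{P_i(H_i\mid b_i)}{P_i(H_i\mid a_i)}}\ \prod_e\sqrt{\frac{\psi_e(z^1)}{\psi_e(z^0)}}.$$

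For $e\notin F$, the corresponding factor equals $r_e$. For $e\in F$, multiply it by the probability that $e$ is closed:
$$\sqrt{\frac{\psi_e(z^1)}{\psi_e(z^0)}}\cdot\frac{(1-\lambda_e)(\psi_e^-)^2}{\psi_e(a)\psi_e(z^1)}\le(1-\lambda_e)\frac{\psi_e^-}{\psi_e(a)}\le(1-\lambda_e)\,r_e .$$
Each $e_j$ is open with probability at most $q_{e_j}$. The conditional probability that $\omega$ is a record is thus at most
$$\prod_{i\in T}\sqrt{\frac{P_i(H_i\mid b_i)}{P_i(H_i\mid a_i)}}\ \prod_er_e\ \prod_jq_{e_j}\prod_{e\in F_0}(1-\lambda_e).$$

This bound does not involve $z$. Given $x=a$, its expectation factors over the observations:

- each hint in $T$ contributes at most $\eta$;
- each $e_j$ contributes at most $3\lambda_{e_j}$, by (2);
- each $e\in F_0$ contributes $1-\lambda_e\le1-\lambda_e/\kappa$;
- each other skipped hyperedge contributes at most $1-\lambda_e/\kappa$, by regularity;
- each remaining hyperedge contributes at most one. □

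**Proof of Lemma 4.** Fix $\mathcal Y$. Extend $f$ harmonically to a function $F$ on all states. That is, $F(s)$ is the expected value of $f$ when the chain started at $s$ first has an empty worm.

Let $P$ be the transition matrix of the worm chain. Then $(I-P)F$ equals $(I-G)f$ on states with empty worm and vanishes elsewhere. Hence
$$\mathcal E(f)=\frac1{2\Delta}\sum_{\{s,s'\}\text{ adjacent}}\min\{\mu(s),\mu(s')\}\,\big(F(s)-F(s')\big)^2.\tag{9}$$

Pass from $x$ to $z$ by switching the blocks in order. There are at most $n$ switches. By Lemma 2(b), exchanging the first $t-1$ blocks is a measure-preserving involution for each $t$. Cauchy–Schwarz therefore gives
$$\mathrm{Var}_\pi f=\tfrac12\,\mathbb E\big(f(x)-f(z)\big)^2\le\frac n2\,\mathbb E\sum_{t=1}^r\big(f(x)-f(x[B_t\leftarrow z])\big)^2.\tag{10}$$
Records that are not short contribute at most $n\beta(\mathcal Y)/2$.

For a short record $\omega$, join $(x,\varnothing)$ to $(x[B_t\leftarrow z],\varnothing)$ by the following path: grow $\omega$ one step at a time, reverse it, and truncate $\bar\omega$ one step at a time. The path has at most $2L+1\le3L$ edges.

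Fix a state $s=(a,\omega')$ with nonempty worm. At most one block contains the root of $\omega'$. If the growing half of its path visits $s$, then $x=a$ and all hyperedges of $\omega'$ are open. This has probability at most $\mu(s)$. Exchanging the block that contains this root is a measure-preserving involution that reverses the path. The same bound therefore holds for the other half.

So $s$ is visited at most $2\mu(s)$ times in expectation. Because $q_e\le1$, every edge $\{s,s'\}$ has an endpoint with nonempty worm that attains $\min\{\mu(s),\mu(s')\}$. The expected number of paths using this edge is thus at most $2\min\{\mu(s),\mu(s')\}$.

Apply Cauchy–Schwarz along each path and use (9). Short records contribute at most
$$\frac n2\cdot3L\cdot4\Delta\,\mathcal E(f)=6nL\Delta\,\mathcal E(f)$$
to (10). □
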